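# SHARP BOUNDS FOR FINITE VECTORIZATION IN UNIFIED SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oriented distance scalarization of a unified set optimization problem uses one scalar function for each feasible point. We determine how well this family can be approximated, uniformly, by the scalarization of a vector problem with $N$ continuous criteria. For compact-valued $\alpha$-Hölder problems on $[0,1]^n$, with $n\ge2$ fixed, the best worst-case error has order $N^{-\alpha/n}$ if the vector problem is ordered by a convex cone. It has order $N^{-1-\alpha/n}$ if any open additive set with the origin on its boundary is allowed. For merely continuous problems, suitably normalized, such sets give order $1/N$, with an asymptotically exact constant when $n=1$, whereas cones give no uniform convergence.

**Mathematics Subject Classification.** 90C29, 49J53, 54C60, 41A46.

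**Keywords.** Unified set optimization, oriented distance function, vectorization, lower bounds, Borsuk–Ulam theorem.

## 1. Introduction

A set optimization problem is usually studied by replacing it with scalar or vector problems. It is therefore natural to ask how many real-valued functions such a replacement needs.

A standard scalarizing tool is the oriented distance of Hiriart-Urruty [12], which Ha [11] extended to pairs of sets. It makes sense for any preference set, and so it suits the unified approach of [9, 15], where the ordering cone gives way to a general set $S$. Khushboo and Lalitha [17] used it to describe the minimizers of a unified set optimization problem by scalar problems with objectives $\Theta(\cdot,u)$, one for each feasible point $u$. From this description they derived existence and convergence theorems. Convexity of $S$ plays no part in their results, which rest on the conditions $S+S\subseteq S$ and $0\in\operatorname{cl}S$. We call an open proper set with these two properties *admissible*.

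Replacement by a vector problem is known as vectorization. Jahn [14] gave a vectorization with infinitely many criteria, and Eichfelder and Gerlach [6] identified special problems that reduce to multiobjective ones. Eichfelder *et al.* [7, 8] studied multiobjective problems whose solution sets approximate that of a set problem with any prescribed accuracy. These works concern particular constructions ordered by convex cones. To our knowledge, the best accuracy over all continuous criteria and all admissible sets has not been determined.

In this paper, we measure a vectorization with $N$ continuous criteria by the uniform distance between its scalarizing function and $\Theta$. Consider compact-valued $\alpha$-Hölder problems on $[0,1]^n$ with an admissible preference set, where $n\ge2$ is fixed. Keeping $N$ of the scalar objectives of [17] gives an error of order $N^{-\alpha/n}$, and in the worst case no criteria ordered by a convex cone do better. Nonconvex admissible sets reduce the order to $N^{-1-\alpha/n}$. Our main lower bound shows that this gain of a factor $N$ cannot be exceeded, even for finite-valued maps ordered by an orthant. For orthant-ordered problems, the same rate governs the approximation of solution sets when the feasible set is restricted and the objective is perturbed linearly. We also find the optimal order for continuous problems of bounded width, for every $n\ge1$.

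Several tools come from other fields. The upper bound combines the finite Kuratowski embedding (see [16]), injective moments of multisets [1, 5] and an extension formula in the manner of Graev [10]. The main lower bound halves a curve by the Hobby–Rice argument [13], as Burago [4] did to compare periodic length metrics with norms. The bound for cones is a rank argument of a kind familiar from metric embeddings [19] and matrix rigidity [18].

Section 2 collects the facts we need. Section 3 constructs vectorizations, and Section 4 proves the lower bounds. Section 5 treats solution sets, and Section 6 concludes.

## 2. Preliminaries

Let $Y$ be a real normed space. A set $S\subsetneq Y$ is *admissible* if it is open, $S+S\subseteq S$ and $0\in\operatorname{cl}S$. Then $0\notin S$, since the sums of a ball around $0$ cover $Y$. For nonempty compact sets $A,B\subseteq Y$, we write $A\preceq_S^lB$ if $B\subseteq A-S$. As in [17], let
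$$\Delta_S(y):=d(y,S)-d(y,S^c),\qquad \mathcal D(A,B):=\max_{b\in B}\min_{a\in A}\Delta_S(a-b).$$
The function $\Delta_S$ is $1$-Lipschitz, vanishes on $\partial S$ and is negative exactly on the open set $S$ ([21], Prop. 3.2). Hence $A\preceq_S^lB$ if and only if $\mathcal D(A,B)<0$. We denote the Hausdorff distance by $d_H$, the coordinate vectors by $e_j$ and the vector $(1,\dots,1)$ by $\mathbf 1$.

Properties like the following are known for cones and co-radiant sets [2, 11]. We include a proof for admissible sets.

**Lemma 2.1.** *Let $S$ be admissible. Then the following assertions hold.*

(i) *$\Delta_S$ is subadditive. It is sublinear if $S$ is a cone.*

(ii) *For nonempty compact sets $A,B,C$,*
$$\mathcal D(A,C)\le\mathcal D(A,B)+\mathcal D(B,C),\qquad \mathcal D(A,A)=0,\qquad |\mathcal D(A,B)|\le d_H(A,B).$$

*Proof.* (i) For $s\in S$, the inclusion $S+s\subseteq S$ gives $\Delta_S(y+s)\le\Delta_S(y)$. Thus $\Delta_S(y+z)\le\Delta_S(y)+\|z-s\|$. Taking the infimum over $s$ proves subadditivity when $z\notin S$, and the case $y\notin S$ is symmetric. If $y,z\in S$, then $S$ contains the open balls around $y$ and $z$ of radii $-\Delta_S(y)$ and $-\Delta_S(z)$. It contains their sum as well, which gives the inequality. If $S$ is a cone, then $\Delta_S$ is also positively homogeneous.

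(ii) Given $c\in C$, choose $b\in B$ with $\Delta_S(b-c)\le\mathcal D(B,C)$, and then $a\in A$ with $\Delta_S(a-b)\le\mathcal D(A,B)$. The triangle inequality follows from (i). Since $\Delta_S(y)\le\|y\|$, we have $\mathcal D\le d_H$. Together with $\mathcal D(A,A)\le2\mathcal D(A,A)$, this gives $\mathcal D(A,A)=0$. Finally, $\mathcal D(A,B)\ge-\mathcal D(B,A)\ge-d_H(A,B)$. □

Throughout, $M=[0,1]^n$ carries the maximum norm. We consider the problem
$$(\mathrm P)\qquad S\text{-Minimize }F(x)\quad\text{subject to }x\in M,$$
where $S$ is admissible and $F:M\rightrightarrows Y$ is $d_H$-continuous with nonempty compact values. Its *scalarizing function* is
$$\Theta(x,u):=\mathcal D(F(x),F(u)).$$
By Lemma 2.1, $\Theta$ is continuous, vanishes on the diagonal and satisfies the triangle inequality. A point $u$ is an $S$-$l$-minimizer in the sense of [17] exactly when $\Theta(x,u)\ge0$ for all $x\in M$.

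For $0<\alpha\le1$, let $\mathcal H(n,\alpha)$ be the class of these problems, over all $Y$ and $S$, for which
$$d_H(F(x),F(u))\le\|x-u\|^\alpha\quad\text{for all }x,u\in M.$$
The *width* of (P) is $\max_{x,u}\,(\Theta(x,u)+\Theta(u,x))$. Let $\mathcal W(n)$ be the class of problems of width at most $1$.

We call (P) a *Pareto problem in $\mathbb R^m$* if $Y=\mathbb R^m$ with the maximum norm and $S=-\operatorname{int}\mathbb R^m_+$. In this case $\Delta_S(y)=\max_iy_i$.

A continuous map $b:M\to\mathbb R^B$ is *$k$-separating* if, for each $r\le k$, the equality $\sum_{i=1}^rb(x_i)=\sum_{i=1}^rb(u_i)$ forces $(x_i)$ to be a permutation of $(u_i)$. For $n=1$, the map $x\mapsto(x,\dots,x^k)$ is $k$-separating by Newton's identities. For general $n$ we use the following result.

**Lemma 2.2** ([1], Thm. 3.3; see also [5])**.** *For all $k,n\ge1$ there is a $k$-separating map $b:M\to\mathbb R^{2nk+1}$.*

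The Borsuk–Ulam theorem states that a continuous odd map from the unit sphere of a norm on $\mathbb R^{N+1}$ to $\mathbb R^N$ has a zero. It gives the following form of the Hobby–Rice theorem [13].

**Lemma 2.3.** *Let $\Gamma:[0,1]\to\mathbb R^N$ be continuous. One can cut $[0,1]$ at no more than $N$ points and divide the resulting intervals into two classes so that the increments of $\Gamma$ over each class add up to $(\Gamma(1)-\Gamma(0))/2$.*

*Proof.* For a Euclidean unit vector $\xi\in\mathbb R^{N+1}$, put $t_0=0$ and $t_j=\xi_1^2+\dots+\xi_j^2$. The map $\xi\mapsto\sum_j\operatorname{sgn}(\xi_j)(\Gamma(t_j)-\Gamma(t_{j-1}))$ is continuous and odd. At a zero of this map, classify the intervals by the sign of $\xi_j$. □

## 3. Vectorization with admissible preference sets

For a single-valued objective $f$ and a preference set $T$, the scalarizing function is $\Delta_T(f(x)-f(u))$. This suggests the following notion.

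**Definition 3.1.** A *vectorization of order $N$* of (P) consists of a norm on $\mathbb R^N$, an admissible set $T\subseteq\mathbb R^N$ and a continuous map $f:M\to\mathbb R^N$. It is *conic* if $T$ is a convex cone. Its *error* is
$$\max_{x,u\in M}\bigl|\Theta(x,u)-\Delta_T(f(x)-f(u))\bigr|.$$
We denote by $a_N(\mathrm P)$ the infimum of the errors of all vectorizations of order $N$, and by $c_N(\mathrm P)$ the infimum over the conic ones.

The norm, the set and the map may all depend on (P). Clearly $a_N\le c_N$. Both sequences are nonincreasing, since one can append a zero criterion and use $T\times\mathbb R$.

The next example shows that nonconvex sets can do more than cones.

**Example 3.2.** Let $n=1$ and $\rho(z)=d(z,\mathbb Z)$. Consider the Pareto problem in $\mathbb R^2$ with
$$F(x)=\{(t,-t)+\rho(x-t)\mathbf 1:0\le t\le1\}.$$
As $\rho$ is $1$-Lipschitz and subadditive,
$$\Theta(x,u)=\max_t\,(\rho(x-t)-\rho(u-t))=\rho(x-u).$$
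The $\ell_1$ norm, the set $T=\{(z,t):t>\rho(z)\}$ and the map $f(x)=(x,0)$ form a vectorization with error zero.

Suppose a conic vectorization $(f,T)$ had error zero. For $0<u<1/2$, let $u^*=u+1/2$, and choose a linear functional $\lambda\le\Delta_T$ that equals $\Delta_T$ at $f(u^*)-f(u)$. Since $\rho(u^*-x)+\rho(x-u)=\rho(u^*-u)$ for all $x$, we get $\lambda(f(x)-f(u))=\rho(x-u)$. All the functions $\rho(\cdot-u)$ would then lie in one finite-dimensional space. This is impossible, because their corners occur at different points.

To handle arbitrary admissible sets, we use a condition on $f$ alone.

**Definition 3.3.** Let $\varepsilon\ge0$. A continuous map $f:M\to\mathbb R^N$ is *$\varepsilon$-consistent* if every relation
$$f(x)-f(u)=\sum_{i=1}^r\bigl(f(x_i)-f(u_i)\bigr),\qquad r\ge0,\tag{3.1}$$
between points of $M$ implies
$$\Theta(x,u)\le\sum_{i=1}^r\Theta(x_i,u_i)+(r+1)\varepsilon.\tag{3.2}$$

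**Theorem 3.4.** *The following assertions hold.*

(i) *The map $f$ of a vectorization with error at most $\varepsilon$ is $\varepsilon$-consistent.*

(ii) *If $f:M\to\mathbb R^N$ is $\varepsilon$-consistent and $f_1=\Theta(\cdot,v)$ for some $v\in M$, then $a_{N+1}(\mathrm P)\le\varepsilon$.*

*Proof.* Assertion (i) follows by applying the subadditive function $\Delta_T$ to (3.1).

For (ii), fix $\varepsilon'>\varepsilon$. For $\Lambda\ge1$ and $z\in\mathbb R^N$, define
$$\varphi_\Lambda(z):=\inf\Bigl\{\sum_{i=1}^r\bigl(\Theta(x_i,u_i)+\varepsilon'\bigr)+\Lambda\Bigl\|z-\sum_{i=1}^r\bigl(f(x_i)-f(u_i)\bigr)\Bigr\|_1\Bigr\},\tag{3.3}$$
where the infimum runs over all $r\ge0$ and $x_i,u_i\in M$. The triangle inequality gives $f_1(x_i)-f_1(u_i)\le\Theta(x_i,u_i)$. Hence the expression in braces is at least $z_1+r\varepsilon'$, and
$$z_1\le\varphi_\Lambda(z)\le\Lambda\|z\|_1.$$
Concatenating lists of pairs shows that $\varphi_\Lambda$ is subadditive. It is therefore $\Lambda$-Lipschitz, and $\varphi_\Lambda(0)=0$. Taking $r=1$ gives $\varphi_\Lambda(f(x)-f(u))\le\Theta(x,u)+\varepsilon'$.

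We claim that, for some $\Lambda$,
$$\varphi_\Lambda(f(x)-f(u))\ge\Theta(x,u)-\varepsilon'\quad\text{for all }x,u\in M.\tag{3.4}$$
Otherwise, for each integer $\Lambda$ there are $x,u$ and a list of $r$ pairs for which the expression in (3.3), at $z=f(x)-f(u)$, is less than $\Theta(x,u)-\varepsilon'$. The lower estimate $z_1+r\varepsilon'$ bounds $r$ independently of $\Lambda$. Along a subsequence, $r$ is constant and all the points converge. The term containing $\Lambda$ stays bounded, so the limit points satisfy (3.1). They also satisfy $\sum_i\Theta(x_i,u_i)+(r+1)\varepsilon'\le\Theta(x,u)$, contrary to (3.2).

Choose $\Lambda$ as in (3.4). Give $\mathbb R^{N+1}$ the $\ell_1$ norm and put
$$\chi(z,t):=\varphi_\Lambda(z/\Lambda)-t,\qquad T:=\{\chi<0\}.$$
The set $T$ is admissible. The function $\chi$ is $1$-Lipschitz and changes at unit rate in $t$, so $\Delta_T=\chi$. Thus $x\mapsto(\Lambda f(x),0)$ gives a vectorization with error at most $\varepsilon'$. Now let $\varepsilon'\downarrow\varepsilon$. □

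The allowance in (3.2) grows with $r$. We can therefore treat long relations by a coarse conic approximation and short ones by a separating map.

**Theorem 3.5.** *Let $v_1,\dots,v_\ell\in M$ and*
$$\eta:=\max_{u\in M}\min_j\bigl(\Theta(u,v_j)+\Theta(v_j,u)\bigr).$$
*Then $c_\ell(\mathrm P)\le\eta$. If $b:M\to\mathbb R^B$ is $k$-separating, then*
$$a_{\ell+B+1}(\mathrm P)\le\frac{\eta}{k+1}.$$

*Proof.* Let $g_j=\Theta(\cdot,v_j)$. The triangle inequality gives
$$g_j(x)-g_j(u)\le\Theta(x,u)\le g_j(x)-g_j(u)+\Theta(u,v_j)+\Theta(v_j,u),$$
and hence
$$\max_j\,(g_j(x)-g_j(u))\le\Theta(x,u)\le\max_j\,(g_j(x)-g_j(u))+\eta.\tag{3.5}$$
The map $g$, with the maximum norm and $T=-\operatorname{int}\mathbb R^\ell_+$, proves the first assertion.

By Theorem 3.4(ii), it remains to show that $f=(g,b)$ is $\eta/(k+1)$-consistent. Suppose (3.1) holds. If $r\ge k$, then (3.5) gives $\Theta(x,u)\le\sum_i\Theta(x_i,u_i)+\eta$, which implies (3.2).

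If $r<k$, then $b(x)+\sum_ib(u_i)=b(u)+\sum_ib(x_i)$ shows that $(x,u_1,\dots,u_r)$ is a permutation of $(u,x_1,\dots,x_r)$. Summing $\Theta(\cdot,u)$ over both lists, we obtain
$$\Theta(x,u)=\sum_{i=1}^r\bigl(\Theta(x_i,u)-\Theta(u_i,u)\bigr)\le\sum_{i=1}^r\Theta(x_i,u_i).\qquad\square$$

**Corollary 3.6.** (i) *For $(\mathrm P)\in\mathcal H(n,\alpha)$ and $N\ge1$,*
$$c_N(\mathrm P)\le2N^{-\alpha/n},\qquad a_N(\mathrm P)\le2\Bigl(\frac{4n+3}{N}\Bigr)^{1+\alpha/n}.$$

(ii) *For $(\mathrm P)\in\mathcal W(n)$ and $N\ge3$, we have $a_N(\mathrm P)\le2n/(N-2)$. If $n=1$, then $a_N(\mathrm P)\le1/(N-1)$.*

*Proof.* (i) Divide $M$ into $\lfloor\ell^{1/n}\rfloor^n$ equal cubes, and take their centres as the $v_j$, with repetitions if necessary. Each point of $M$ is within $\ell^{-1/n}$ of a centre, so $\eta\le2\ell^{-\alpha/n}$. The choice $\ell=N$ gives the first bound, which implies the second when $N<2n+3$.

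For $N\ge2n+3$, take $\ell=k=\lfloor(N-2)/(2n+1)\rfloor$ and use Lemma 2.2. Then $\ell+B+1\le N\le(4n+3)k$ and $a_N\le2k^{-1-\alpha/n}$.

(ii) Take $\ell=1$, so that $\eta\le1$. Use $k=\lfloor(N-3)/(2n)\rfloor$, for which $k+1\ge(N-2)/(2n)$. If $k=0$, the bound $a_N\le c_1\le1$ suffices. For $n=1$, use $b(x)=(x,\dots,x^k)$ with $k=N-2$. □

## 4. Lower bounds for the vectorization error

All the examples in this section come from the following construction.

**Lemma 4.1.** *Let $m\ge2$, $h>0$, and let $p:M\to[-h,h]^Q$ be continuous. There is a finite-valued Pareto problem in $\mathbb R^m$ such that*
$$\Theta(x,u)=\max_j\,(p_j(x)-p_j(u)),\qquad d_H(F(x),F(u))\le\|p(x)-p(u)\|_\infty.$$
*Its values lie in the ball of radius $2mhQ^{1/(m-1)}$ around the origin.*

*Proof.* Choose distinct vectors $\nu_1,\dots,\nu_Q\in\mathbb Z^m$ with coordinate sum zero whose first $m-1$ coordinates lie in $[0,Q^{1/(m-1)})$. Put
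$$F(x):=\{2h\nu_j+p_j(x)\mathbf 1:1\le j\le Q\}.$$
For $i\ne j$, some coordinate of $\nu_i-\nu_j$ is at least $1$. Therefore
$$\Delta_S\bigl(2h(\nu_i-\nu_j)+(p_i(x)-p_j(u))\mathbf 1\bigr)\ge2h+p_i(x)-p_j(u)\ge p_j(x)-p_j(u).$$
For $i=j$, the left-hand side equals $p_j(x)-p_j(u)$. This proves the formula for $\Theta$. The other two assertions follow from the definition of $F$. □

**Remark 4.2.** To obtain a problem in $\mathcal H(n,\alpha)$, it is enough to define $p$ on a subset of $M$, with $\|p(x)-p(u)\|_\infty\le\|x-u\|^\alpha$ there. By McShane's theorem [20], each coordinate extends to $M$ with the same Hölder bound, and it can then be truncated to $[-h,h]$. If moreover $h\le Q^{-\alpha/n}/2$ and $m\ge1+n/\alpha$, the values of $F$ lie in the ball of radius $m$.

We now prove the main lower bound. The example contains a closed curve along which $N+1$ coordinates rise one after another and then fall together.

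**Theorem 4.3.** *Let $n,m\ge2$ and $N\ge1$. There is a finite-valued Pareto problem in $\mathbb R^m$, belonging to $\mathcal H(n,\alpha)$, for which an $\varepsilon$-consistent map $f:M\to\mathbb R^N$ can exist only if*
$$\varepsilon\ge\tfrac1{12}(N+2)^{-1-\alpha/n}.$$

*Proof.* *Step 1: the problem.* Let $q$ be the least positive even integer with $q^n\ge N+2$. Then $q\le3(N+2)^{1/n}$. Put $h=q^{-\alpha}/2$.

The grid graph on $\{0,1/q,\dots,(q-1)/q\}^n$ has a Hamiltonian cycle. Indeed, it contains a spanning $q\times q^{n-1}$ rectangular grid, and $q$ is even. Parametrize this closed polygon by $\gamma:[0,N+2]\to M$. On each of the first $N+1$ unit intervals, $\gamma$ traverses one edge at constant speed. On $J:=[N+1,N+2]$, it traverses all the remaining edges at constant speed. For $1\le j\le N+1$, define
$$p_j(\gamma(t)):=\begin{cases}0,&0\le t\le j-1,\\ h(t-j+1),&j-1\le t\le j,\\ h,&j\le t\le N+1,\\ h(N+2-t),&t\in J.\end{cases}$$

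Let $x,u$ lie on the polygon. If they lie on the same edge or on adjacent edges, an arc of length at most $2\|x-u\|$ joins them, and each $p_j$ has slope at most $hq$ along it. Otherwise $\|x-u\|\ge1/q$. In both cases
$$\|p(x)-p(u)\|_\infty\le2h\min\{1,q\|x-u\|\}\le\|x-u\|^\alpha.$$
Lemma 4.1 and Remark 4.2 now give a problem in $\mathcal H(n,\alpha)$. Each $p_j\circ\gamma$ is nondecreasing on $[0,N+1]$ and has slope $-h$ on $J$. Writing $|\cdot|$ for length, we get
$$\Theta(\gamma(s),\gamma(t))\le h\,\bigl|[s,t]\cap J\bigr|\quad\text{for }s\le t,\tag{4.1}$$
$$\Theta(\gamma(i),\gamma(i-1))=h\quad\text{for }i=1,\dots,N+1.\tag{4.2}$$

*Step 2: a relation between increments.* Let $f$ be $\varepsilon$-consistent and put $g=f\circ\gamma$. For an interval $I=[s,t]$, write $z(I):=g(s)-g(t)$. The map
$$\tau\mapsto\sum_{j=1}^{N+1}\Bigl(g\bigl(j-\tfrac12-\tfrac{\tau_j}2\bigr)-g\bigl(j-\tfrac12+\tfrac{\tau_j}2\bigr)\Bigr)$$
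from the boundary of $[-1,1]^{N+1}$ to $\mathbb R^N$ is continuous and odd. It therefore has a zero $\tau$. Replacing $\tau$ by $-\tau$ if necessary, we may assume that $\tau_i=-1$ for some $i$.

Let $I_j\subseteq[j-1,j]$ be the interval with centre $j-\frac12$ and length $|\tau_j|$. Put
$$w:=g(i)-g(i-1)=-z(I_i),\qquad A:=\{j:\tau_j>0\},\qquad B:=\{j\ne i:\tau_j<0\}.$$
The vanishing of the map at $\tau$ says that
$$w=\sum_{j\in B}z(I_j)-\sum_{j\in A}z(I_j).\tag{4.3}$$
Remove $I_i$ and the intervals $I_j$, $j\in A$, from $[0,N+2]$. At most $|A|+2$ intervals remain, and their closures $I'_l$ cover $J$. Since $\gamma$ is closed, $z([0,N+2])=0$, and so
$$w=\sum_{j\in A}z(I_j)+\sum_lz(I'_l).\tag{4.4}$$
Adding (4.3) and (4.4), we obtain
$$2w=\sum_{j\in B}z(I_j)+\sum_lz(I'_l).\tag{4.5}$$
There are at most $|A|+|B|+2\le N+2$ intervals in (4.5). Their intersections with $J$ have total length $1$.

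*Step 3: halving.* Translate and concatenate the restrictions of $-g$ to the intervals in (4.5). This gives a continuous path in $\mathbb R^N$ with total increment $2w$. By Lemma 2.3, at most $N$ further cuts produce two lists $\mathcal I_1,\mathcal I_2$ of intervals such that
$$\sum_{I\in\mathcal I_1}z(I)=\sum_{I\in\mathcal I_2}z(I)=w,\qquad |\mathcal I_1|+|\mathcal I_2|\le2N+2.$$
Each list gives a relation (3.1) with $x=\gamma(i)$ and $u=\gamma(i-1)$. By (3.2), (4.1) and (4.2),
$$h\le h\sum_{I\in\mathcal I_s}|I\cap J|+(|\mathcal I_s|+1)\varepsilon,\qquad s=1,2.$$
Adding these inequalities gives $2h\le h+(2N+4)\varepsilon$. The result follows because $h\ge\frac16(N+2)^{-\alpha/n}$. □

For cones, linear minorants of $\Delta_T$ lead to a larger bound.

**Theorem 4.4.** *Let $n,N\ge1$ and $m\ge2$. There is a finite-valued Pareto problem in $\mathbb R^m$, belonging to $\mathcal H(n,\alpha)$, such that*
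$$c_N(\mathrm P)\ge\tfrac1{12}(24N)^{-\alpha/n}.$$
*There is also one in $\mathcal W(n)$ with $c_N(\mathrm P)\ge1/24$.*

*Proof.* Let $Q$ be the power of two with $2(N+1)\le Q<4(N+1)$. Let $W$ be a Hadamard matrix of order $Q$, so that $W_{ij}=\pm1$ and $W^{\top}W=QI$. On a grid in $M$, choose $3Q$ points $x_j,u_j,y_j$ at mutual distances at least $(3Q)^{-1/n}$. Put $h=(3Q)^{-\alpha/n}/4$ and
$$p(x_j)=2he_j,\qquad p(u_j)=-2he_j,\qquad p(y_i)=h(W_{i1},\dots,W_{iQ}).$$
Lemma 4.1 and Remark 4.2, with $2h$ in place of $h$, give a problem in $\mathcal H(n,\alpha)$ of width at most $8h$. It satisfies
$$\Theta(x_j,u_j)=4h,\qquad\Theta(x_j,y_i)=h(2-W_{ij}),\qquad\Theta(y_i,u_j)=h(2+W_{ij}).$$

Consider a conic vectorization of order $N$ with error $\varepsilon$. By the Hahn–Banach theorem, there are linear functionals $\lambda_j\le\Delta_T$ with $\lambda_j(f(x_j)-f(u_j))\ge4h-\varepsilon$. Subtracting $\lambda_j(f(x_j)-f(y_i))\le h(2-W_{ij})+\varepsilon$ gives the first inequality in
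$$h(2+W_{ij})-2\varepsilon\le\lambda_j(f(y_i)-f(u_j))\le h(2+W_{ij})+\varepsilon.$$
The second follows from $\lambda_j\le\Delta_T$.

The matrix $G$ with entries $G_{ij}=\lambda_j(f(y_i))-\lambda_j(f(u_j))-2h$ has rank at most $N+1\le Q/2$. All entries of $hW-G$ have absolute value at most $2\varepsilon$. For a Euclidean unit vector $v\in\ker G$, we have $\|(hW-G)v\|_2^2=h^2Q$. Summing over an orthonormal basis of $\ker G$ and comparing with the Frobenius norm, we get $h^2Q^2/2\le4\varepsilon^2Q^2$. Hence $\varepsilon\ge h/3$.

Since $3Q\le24N$, this proves the first assertion. Multiplying $F$ by a positive number multiplies $\Theta$ and $c_N$ by that number. Division by $8h$ thus gives the second assertion. □

Combining the preceding results, we obtain the optimal rates.

**Theorem 4.5.** *Let $n\ge2$, $0<\alpha\le1$ and $N\ge1$. Then*
$$\tfrac1{64}N^{-\alpha/n}\le\sup_{\mathcal H(n,\alpha)}c_N\le2N^{-\alpha/n},$$
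$$\tfrac1{64}N^{-1-\alpha/n}\le\sup_{\mathcal H(n,\alpha)}a_N\le2(4n+3)^{1+\alpha/n}N^{-1-\alpha/n}.$$
*The lower bounds already hold for finite-valued Pareto problems in $\mathbb R^m$, for each $m\ge2$. If $m\ge1+n/\alpha$, the values can also be confined to the ball of radius $m$.*

*Proof.* The upper bounds are Corollary 3.6(i). The lower bounds follow from Theorems 3.4(i), 4.3 and 4.4, since $\alpha/n\le1/2$, $N+2\le3N$, $12\cdot3^{3/2}<64$ and $12\sqrt{24}<64$. In both constructions the $Q$ coordinates of $p$ are bounded by $Q^{-\alpha/n}/2$, so Remark 4.2 gives the last assertion. □

These examples depend on $N$. At the cost of a logarithm, one problem serves for all $N$.

**Corollary 4.6.** *Let $n\ge2$ and $m\ge1+n/\alpha$. There are $c>0$ and a finite-valued Pareto problem in $\mathbb R^m$, belonging to $\mathcal H(n,\alpha)$, such that*
$$a_N(\mathrm P)\ge c\,N^{-1-\alpha/n}(\log N)^{-2\alpha}\quad\text{for all }N\ge2.$$

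*Proof.* Let $F_j$ be the example of Theorem 4.3 for $N=2^j$. Its values lie in the ball of radius $m$. Put $s_j=1/(6j^2)$. Since $\sum_j3s_j<1$, there are cubes $C_j\subseteq M$ of side $s_j$ whose open $s_j$-neighbourhoods are disjoint.

Let $\chi_j(x)=\max\{0,1-d(x,C_j)/s_j\}$. Let $\pi_j$ be the coordinatewise projection onto $C_j$, followed by the homothety from $C_j$ onto $M$. The map $G_j(x)=\chi_j(x)F_j(\pi_j(x))$ satisfies
$$d_H(G_j(x),G_j(u))\le(m+1)\bigl(\|x-u\|/s_j\bigr)^\alpha.$$
Define $F=(2m+2)^{-1}\sum_js_j^\alpha G_j$. At each point at most one summand differs from $\{0\}$, so the problem belongs to $\mathcal H(n,\alpha)$.

On $C_j$, the map $F$ is a scaled copy of $F_j$. Restricting a vectorization to $C_j$, we find for $N\le2^j$ that
$$a_N(\mathrm P)\ge\frac{s_j^\alpha}{64(2m+2)}\,2^{-j(1+\alpha/n)}.$$
Take $j=\lceil\log_2N\rceil$. □

We next drop the Hölder condition. A volume argument then replaces the closed curve and works in one variable. The covering property of sums of arcs used below is closely related to a result of Banakh *et al.* [3] on sums of continua.

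**Theorem 4.7.** *For $n\ge1$ and $N\ge3$,*
$$\frac1{N+2}\le\sup_{\mathcal W(n)}a_N\le\frac{2n}{N-2},\qquad\sup_{\mathcal W(n)}c_N\ge\frac1{24}.$$
*For $n=1$, the upper bound can be replaced by $1/(N-1)$.*

*Proof.* By Corollary 3.6(ii) and Theorem 4.4, only the first inequality remains. We may assume $n=1$, since $F$ can be taken independent of the other variables.

Fix integers $R>N$ and $Q>(2R+2N)^N$. Divide $M$ into $Q$ equal intervals. On the $j$th interval, let $p$ move linearly from $0$ to $e_1+\dots+e_j\in\mathbb R^Q$ and back to $0$. Parametrize the first half of this interval by $\sigma_j:[0,1]\to M$, so that
$$p(\sigma_j(t))=t(e_1+\dots+e_j).$$
Take the problem given by Lemma 4.1. For $i\ge j$, the coordinates of $p(\sigma_i(t))-p(\sigma_j(t'))$ belong to $\{t-t',t,0\}$, so the width is at most $1$. For $i>j$, we also have
$$\Theta(\sigma_i(1),\sigma_j(1))=1,\qquad\Theta(\sigma_i(0),\sigma_j(0))=0.\tag{4.6}$$

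Let $f:M\to\mathbb R^N$ be $\varepsilon$-consistent, and consider the compact set
$$Z:=\{f(\sigma_j(t))-f(\sigma_j(t')):1\le j\le Q,\ |t-t'|\le1/R\}.$$
Each element of $Z$ has the form $f(x)-f(u)$ with $\Theta(x,u)\le1/R$. Let $r\le N$ be the dimension of the span of $Z$, and put $w_j=f(\sigma_j(1))-f(\sigma_j(0))$. We claim that $w_i-w_j$ is a sum of $r$ elements of $Z$ for some $i>j$. This is clear if $r=0$.

If $r\ge1$, choose a basis of the span from $Z$ with largest absolute determinant, and use it as a coordinate system. Cramer's rule gives $Z\subseteq[-1,1]^r$, so $w_j\in[-R,R]^r$. By the definition of $Z$, the $l$th basis vector is the endpoint of a path $\Gamma_l:[0,1]\to Z$ that starts at $0$ and has all its increments in $Z$. Put
$$P:=\Gamma_1([0,1])+\dots+\Gamma_r([0,1])\subseteq[-r,r]^r.$$
Extend $\Gamma_l$ to $\mathbb R$ by $\Gamma_l(t+1)=\Gamma_l(t)+e_l$. The continuous map $(t_1,\dots,t_r)\mapsto\sum_l\Gamma_l(t_l)$ differs from the identity by a bounded map. By Brouwer's fixed point theorem it is onto. Hence $P+\mathbb Z^r=\mathbb R^r$, and the compact set $P$ has volume at least $1$.

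The $Q$ sets $w_j+P$ lie in a cube of volume $(2R+2r)^r<Q$, so two of them meet. Then $w_i-w_j\in P-P$, which proves the claim.

Consequently $f(\sigma_i(1))-f(\sigma_j(1))$ is the sum of $f(\sigma_i(0))-f(\sigma_j(0))$ and $r$ elements of $Z$. By (3.2) and (4.6),
$$1\le N/R+(N+2)\varepsilon.$$
Apply Theorem 3.4(i) and let $R\to\infty$. □

## 5. Stability *via* vectorization

We now express the bounds in terms of solution sets. For a nonempty set $\Omega\subseteq M$ and $\delta\ge0$, let
$$\operatorname{Mzer}_\delta(F,\Omega):=\{u\in\Omega:\Theta(x,u)\ge-\delta\text{ for all }x\in\Omega\},$$
$$\operatorname{Min}_T(f,\Omega):=\{u\in\Omega:f(x)-f(u)\notin T\text{ for all }x\in\Omega\setminus\{u\}\}.$$
Thus $\operatorname{Mzer}_0(F,\Omega)$ is the set of $S$-$l$-minimizers over $\Omega$.

Let (P) be a Pareto problem, and let $\kappa$ be a linear function on $\mathbb R^n$. The perturbed objective $F+\kappa\mathbf 1$ has the scalarizing function $\Theta(x,u)+\kappa(x)-\kappa(u)$.

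**Definition 5.1.** Let $f:M\to\mathbb R^N$ be continuous, let $w\in\mathbb R^N$, and let $T\subseteq\mathbb R^N$ satisfy $T+T\subseteq T$. The triple $(f,T,w)$ *tracks* the Pareto problem (P) *with tolerance $\delta$* if, for all nonempty $\Omega\subseteq M$ and all linear $\kappa$,
$$\operatorname{Mzer}_0(F+\kappa\mathbf 1,\Omega)\subseteq\operatorname{Min}_T(f+\kappa w,\Omega)\subseteq\operatorname{Mzer}_\delta(F+\kappa\mathbf 1,\Omega).\tag{5.1}$$

This definition involves no norm on $\mathbb R^N$ and no topological assumption on $T$.

**Theorem 5.2.** *For a Pareto problem* (P), *the following assertions hold.*

(i) *If $a_N(\mathrm P)<\varepsilon$, then some triple with $N+1$ criteria tracks* (P) *with tolerance $2\varepsilon$.*

(ii) *If $(f,T,w)$ tracks* (P) *with tolerance $\delta$, then $f$ is $\delta$-consistent.*

*Proof.* (i) Take a vectorization $(f,T)$ with error at most $\varepsilon$, and put
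$$T':=\{(z,t):\Delta_T(z)+t<-\varepsilon\}.$$
Lemma 2.1(i) gives $T'+T'\subseteq T'$. For all $x,u\in M$ and $t\in\mathbb R$,
$$\Theta(x,u)+t<-2\varepsilon\ \Rightarrow\ (f(x)-f(u),t)\in T'\ \Rightarrow\ \Theta(x,u)+t<0.$$
Hence the triple $((f,0),T',e_{N+1})$ satisfies (5.1) with $\delta=2\varepsilon$.

(ii) Let $x\ne u$ and $t\in\mathbb R$. Apply (5.1) with $\Omega=\{x,u\}$ and $\kappa(x)-\kappa(u)=t$. This gives
$$\Theta(x,u)+t<-\delta\ \Rightarrow\ f(x)-f(u)+tw\in T\ \Rightarrow\ \Theta(x,u)+t<0.\tag{5.2}$$
Suppose (3.1) holds. We may discard the pairs with $x_i=u_i$. Choose $y\in M\setminus\{x,u\}$ and put $(x_0,u_0)=(u,y)$, so that
$$f(x)-f(y)=\sum_{i=0}^r\bigl(f(x_i)-f(u_i)\bigr).$$
Take any numbers $t_i<-\delta-\Theta(x_i,u_i)$. By (5.2) and $T+T\subseteq T$, we have $f(x)-f(y)+(\sum_it_i)w\in T$, and hence $\Theta(x,y)+\sum_it_i<0$. It follows that
$$\Theta(x,y)\le\sum_{i=1}^r\Theta(x_i,u_i)+\Theta(u,y)+(r+1)\delta.$$
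Letting $y\to u$ gives (3.2). □

Theorems 4.3, 4.5 and 5.2 give the following conclusion.

**Corollary 5.3.** *Fix $n,m\ge2$ and $0<\alpha\le1$. Let $\delta_N$ be the infimum of the numbers $\delta$ such that every Pareto problem in $\mathbb R^m$ belonging to $\mathcal H(n,\alpha)$ can be tracked with tolerance $\delta$ by a triple with $N$ criteria. For $N\ge2$, the number $\delta_N$ lies between two positive constant multiples of $N^{-1-\alpha/n}$.*

**Remark 5.4.** Fix $\kappa$ and a closed set $\Omega$, and take tracking triples whose tolerances tend to zero. The middle sets in (5.1) then converge to $\operatorname{Mzer}_0(F+\kappa\mathbf 1,\Omega)$ in the Painlevé–Kuratowski sense. The first inclusion gives the lower part of the convergence. The second inclusion and the continuity of $\Theta$ give the upper part.

## 6. Conclusions

We determined how far the scalarization of [17] can be compressed into finitely many continuous criteria. For $\alpha$-Hölder problems in $n\ge2$ variables, a finite subfamily of its objectives already has the best worst-case order attainable with convex cones. Nonconvex admissible sets improve this order by exactly a factor $N$.

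The bounds count criteria only. The set $T$ built in Theorem 3.4 depends on the problem, and we make no claim about the cost of evaluating $\Delta_T$.

Two questions remain open. The proof of Theorem 4.3 needs a simple closed curve in the feasible set, so it does not determine the optimal order of $a_N$ for Hölder problems on an interval. We also do not know the optimal dependence of the constants on $n$.

## References

[1] T. Amir, S.J. Gortler, I. Avni, R. Ravina and N. Dym, Neural injective functions for multisets, measures and graphs via a finite witness theorem. *Adv. Neural Inf. Process. Syst.* **36** (2023). arXiv:2306.06529.

[2] Q.H. Ansari and P.K. Sharma, Some properties of generalized oriented distance function and their applications to set optimization problems. *J. Optim. Theory Appl.* **193** (2022) 247–279.

[3] T. Banakh, E. Jabłońska and W. Jabłoński, The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. *Topol. Methods Nonlinear Anal.* **54** (2019) 247–256.

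[4] D.Yu. Burago, Periodic metrics. *Adv. Soviet Math.* **9** (1992) 205–210.

[5] N. Dym and S.J. Gortler, Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.* **25** (2025) 375–415.

[6] G. Eichfelder and T. Gerlach, On classes of set optimization problems which are reducible to vector optimization problems and its impact on numerical test instances. Preprint M 18/01, TU Ilmenau (2018).

[7] G. Eichfelder, T. Gerlach, E. Quintana and S. Rocktäschel, On two vectorization schemes for set-valued optimization. Preprint, Optimization Online (2025).

[8] G. Eichfelder, E. Quintana and S. Rocktäschel, A vectorization scheme for nonconvex set optimization problems. *SIAM J. Optim.* **32** (2022) 1184–1209.

[9] F. Flores-Bazán and E. Hernández, A unified vector optimization problem: complete scalarizations and applications. *Optimization* **60** (2011) 1399–1419.

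[10] M.I. Graev, Free topological groups. *Izv. Akad. Nauk SSSR Ser. Mat.* **12** (1948) 279–324.

[11] T.X.D. Ha, A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization. *Optimization* **67** (2018) 1031–1050.

[12] J.B. Hiriart-Urruty, Tangent cones, generalized gradients and mathematical programming in Banach spaces. *Math. Oper. Res.* **4** (1979) 79–97.

[13] C.R. Hobby and J.R. Rice, A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* **16** (1965) 665–670.

[14] J. Jahn, Vectorization in set optimization. *J. Optim. Theory Appl.* **167** (2015) 783–795.

[15] S. Kapoor and C.S. Lalitha, Stability and scalarization for a unified vector optimization problem. *J. Optim. Theory Appl.* **182** (2019) 1050–1067.

[16] K.U. Katz and M.G. Katz, Bi-Lipschitz approximation by finite-dimensional imbeddings. arXiv:0902.3126 (2009).

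[17] Khushboo and C.S. Lalitha, Scalarization and convergence in unified set optimization. *RAIRO-Oper. Res.* **55** (2021) 3603–3616.

[18] S.V. Lokam, Spectral methods for matrix rigidity with applications to size-depth trade-offs and communication complexity. *J. Comput. System Sci.* **63** (2001) 449–473.

[19] J. Matoušek, On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.* **93** (1996) 333–344.

[20] E.J. McShane, Extension of range of functions. *Bull. Amer. Math. Soc.* **40** (1934) 837–842.

[21] A. Zaffaroni, Degrees of efficiency and degrees of minimality. *SIAM J. Control Optim.* **42** (2003) 1071–1086.
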